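# WHEN THE SIMPLEX METHOD CONVERGES UNDER ARBITRARY CHOICES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A criterion, stated in terms of deletion and contraction of variables, settles the following problem:

"Let the columns and objective of a linear program be given, and allow its variables to be duplicated and subdivided like the arcs of a network. When does the simplex method terminate for all bounds, all right-hand sides, and all admissible choices of entering and leaving variables?"

The same criterion governs the length of the computation. For fixed columns, duplicated to give N bounded variables, either every run has length polynomial in N, or there are nondegenerate runs of exponential length. A totally unimodular tableau can fail the criterion, while node-weighted fractional matching always satisfies it. For flows in a complete network with at least 24 nodes, all objectives satisfying it are found.

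---

Fulkerson and Dantzig [1] protect their maximal flow computation against cycling by perturbing the capacities or by breaking ties at random. Their proof rests on the fact that basic flows are sums of capacities with coefficients 0, ±1. Watanabe, Tanaka and Watanabe [2] later showed that the maximal flow problem needs no protection at all. We ask which other linear programs share this immunity. The 0, ±1 property turns out to be neither necessary nor sufficient.

Earlier work on cycling gives examples [3], [4], including one on a network of three nodes [5], as well as minimum sizes [6] and conditions for a prescribed pattern of pivots to recur [7], [8]. The classical exponential runs [9], [10] use a growing number of equations. We know of no earlier criterion that covers all real matrices and connects the two phenomena.

Section I states the criterion, sections II and III prove it, and section IV applies it to networks.

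## I. Description of Criterion

A *system* is a list of real vectors $a_0\ne0,a_1,\dots,a_n$. We work in their span, of dimension $r$, and call $1,\dots,n$ the *arcs*. To form a *problem over the system*, replace arc $i$ by $N_i\ge1$ copies, called its *tracks*, and maximize $v$ subject to

$$\sum_j x_ja_j=b+va_0,\qquad l_j\le x_j\le u_j,$$

where $j$ runs over the tracks. Any linear program takes this form if the objective is written as an extra equation and $a_0$ is the unit vector of that equation. To *subdivide* a track with column $a$ is to replace it by two halves with columns $(a,1)$ and $(0,-1)$, each with its own bounds.

A set $F$ of arcs or tracks is *open* if its columns together with $a_0$ form a basis. A set $T$ is *closed* if its columns alone form a basis. A *chain* is a solution of $\sum p_ia_i=a_0$ whose support has independent columns. Each closed set $T$ supports exactly one chain $p(T)$.

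A state of the simplex method is a feasible solution together with an open set $F$ of *basic* tracks. A step consists of two *events*.

(a) A track $j$ *enters*. The set $T=F+j$ must be closed, and the bounds on $x_j$ must allow it to move in the direction of $p_j$, where $p=p(T)$.

(b) The solution moves to $x+\epsilon p$, $v+\epsilon$, with $\epsilon\ge0$ as large as possible. Any one track $k$ that prevents further motion *exits*, leaving the open set $T-k$.

The *signs* of these events are those of $p_j$ and $p_k$. A *run* is any sequence of such steps.

Call arc $i$ *two-way* if $p_i$ is positive in one chain and negative in another, and *one-way* otherwise.* A *minor* is obtained by deleting some arcs and contracting others. The contracted columns together with $a_0$ must be independent, and contraction means reducing all vectors modulo the contracted columns. Every chain of a minor extends to a chain of the system, so a one-way arc stays one-way in every minor containing it.

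An *eddy* is a system with at least one arc in which every arc is two-way.

> \*Sign conditions of this kind appear as conformal arcs in the sensitivity theory of Granot and Veinott [11], and as inseparable pairs in oriented matroids [12].

Three examples will illustrate the definitions. In the maximal flow problem the $a_i$ are incidence vectors, an open set is the pair of trees of [1], and a chain is a path from source to sink. An arc at the source is one-way, and if there is no such arc there are no chains. Every minor is again a maximal flow system, so no minor is an eddy.

Next take three nodes and all six directed arcs between them, each yielding a profit of 1 per unit of flow. Up to positive factors, the chains are now the circuits of positive profit. Arc 12 is used forward in the circuit it forms with 21. It is used backward in the circuit it forms with 13 and 32, whose profit is $1+1-1$. By symmetry this system is an eddy.

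Finally let the arcs be the cells of a $3\times3$ array whose row and column sums must all equal $v$. Here $r=5$, and the closed sets are the spanning trees of $K_{3,3}$. The chains

$$\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}-1&1&1\\1&0&0\\1&0&0\end{pmatrix}$$

and their permutations show that this too is an eddy.

In this last system, removing an arc from a spanning tree leaves two components, in each of which the numbers of row nodes and column nodes differ by at most one. Hence all chains have entries $0,\pm1$. Since the spanning trees have the same absolute determinant, so do all bases among $a_0,\dots,a_9$. Every tableau, objective row included, is therefore totally unimodular. The system represents the matroid $R_{10}$ of [13].

**Theorem 1:** *If no minor of a system is an eddy, then every run of every problem over it has fewer than*

$$\tfrac12\prod_{i=1}^n(2N_i+1)$$

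*steps, and all runs remain finite when tracks are subdivided. If some minor is an eddy, then:*

*(i) some problem over the system, with tracks subdivided, has a run that cycles;*

*(ii) there is a constant $\kappa$ such that, for every $k\ge1$, some problem over the system with at most $\kappa k$ tracks, none subdivided, has a run of at least $2^k$ steps in which $v$ increases strictly and the exiting track is never tied.*

*In both (i) and (ii) the bounds are finite, $l_j<u_j$, and nonbasic tracks lie at their bounds.*

**Corollary:** *The simplex method can cycle on a totally unimodular tableau, objective row included. It can take $2^{\Omega(N)}$ nondegenerate steps on such a tableau with five rows and $N$ bounded variables. It can also do so on a network with three nodes and $N$ capacitated arcs of unit profit.*

This follows from the last two examples. Duplication repeats a column, and subdivision appends a unit row and a negated unit column, so both preserve total unimodularity.

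## II. Proof of Sufficiency

The argument extends that of [2], which examines a changing arc nearest the source. It uses only one consequence of the bounds:

(1) *If a track exits with a given sign, its next entry has the opposite sign.*

Suppose no minor is an eddy. We claim that a stretch of consecutive events involving only the arcs of a set $R$ has fewer than $\prod_{i\in R}(2N_i+1)$ events. This is clear when $R$ is empty. We use induction on $|R|$, and may assume that every arc of $R$ occurs in the stretch.

The tracks of arcs outside $R$ do not change status. Contract those arcs outside $R$ that have a basic track, and delete the others. The result is a minor with arc set $R$, and each chain used in the stretch restricts to a chain of this minor.

Some arc $i$ is one-way in the minor, so all its events in the stretch have the same sign. By (1), none of its tracks can exit and then reenter. There are therefore at most $2N_i$ such events. They divide the stretch into at most $2N_i+1$ parts involving only $R-i$. If $P$ is the product belonging to $R-i$, the number of events is at most

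$$(2N_i+1)(P-1)+2N_i<(2N_i+1)P.$$

This proves the claim, and with it the bound of Theorem 1.

It remains to see that doubling or subdividing an arc creates no eddy. A chain uses at most one of two copies, and gives equal coefficients to two halves. Thus the operation does not affect which arcs are two-way, either in the system or in a minor that retains both new arcs. A minor that does not retain both is a minor of the old system, apart possibly from an arc lying on no chain. So the enlarged system has no eddy as a minor, and its runs are finite.

## III. Proof of Necessity

We may suppose that the system itself is an eddy. Indeed, given an eddy as a minor, we can arrange that the surviving and contracted arcs span the whole space, by contracting suitable arcs instead of deleting them. Give each contracted arc one track, always basic and with wide bounds. Give each deleted arc one track that stays at a bound. A finite or cyclic run over the minor then becomes a run over the system.

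Let $\Gamma$ be the graph whose nodes are the open and closed sets of arcs. Join an open set $F$ to a closed set $T$ when $T=F+i$, and give this edge the *label* $i$ and the sign of $p_i(T)$. The support of any chain extends to a closed set. Hence in an eddy every label occurs with both signs.

**Lemma 1:** *The graph $\Gamma$ of an eddy is connected.*

*Proof.* Adjoin 0 to each open set. The nodes become the bases among $0,\dots,n$, and the edges become the exchanges involving 0.

For a basis $B$, let $G(B)$ be the graph of nonzero tableau entries. It joins $f$ and $g$ when the symmetric difference $B\triangle\{f,g\}$ is a basis. This graph is connected, since the arcs of a component avoiding 0 would lie on no chain.

Any two bases are linked by exchanges. It therefore suffices to join $B$ to $B'=B\triangle\{f,g\}$ in $\Gamma$ whenever $fg$ is an edge of $G(B)$. We use induction on the distance $d$ from 0 to $\{f,g\}$ in $G(B)$.

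If $d=0$, the two bases are adjacent. If $d=1$, say 0 is adjacent to $f$. Then $B\triangle\{0,f\}$ is a common neighbor of $B$ and $B'$.

If $d\ge2$, take a shortest path $0,h_1,\dots,h_d$ and pivot to $B''=B\triangle\{0,h_1\}$. In this pivot, 0 acquires the other neighbors of $h_1$. An entry indexed by two elements outside $\{0,h_1\}$ is unchanged unless one of them was adjacent to 0. So $G(B'')$ contains the edge $fg$ and the path $0,h_2,\dots,h_d$. By induction $B''$ is joined to $B''\triangle\{f,g\}=B'\triangle\{0,h_1\}$, which is adjacent to $B'$. ∎

From any open set there is consequently a closed walk that traverses each edge of $\Gamma$ twice. We call it a *tour*.

*Proof of (i).* Take a tour. Each label occurs an even number of times, so the sum of its signs is even. A detour along an edge and back changes this sum by twice the sign of the edge. Both signs are available, so we can insert detours until all the sums vanish.

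Give arc $i$ a counter $z_i$, to which the sign is added whenever the walk uses label $i$. Choose its initial value large enough that it stays positive, and odd exactly when $i$ belongs to the initial set. Then $z_i$ is odd exactly when $i$ belongs to the current set, and it returns to its initial value at the end of the walk.

Give arc $i$ tracks numbered $1,\dots,N_i$, where $2N_i\ge\max z_i$. Subdivide each into a first half with bounds $[0,1]$ and a second half with bounds $[-1,0]$. Take $b=0$, $x=0$, $v=0$. The counters prescribe the basic halves of track $k$ as follows:

| Counter | Basic halves | Nonbasic half |
|---|---|---|
| $z_i<2k-1$ | second | may increase |
| $z_i=2k-1$ | both | none |
| $z_i>2k-1$ | first | may decrease |

A lone basic half accounts for the new equation of its track and has coefficient zero in the chain. Two basic halves act as the arc itself. Thus the prescribed set is open or closed along with the current node of $\Gamma$, and the chains correspond.

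Suppose arc $i$ is to enter, with $z_i=2k$. If the sign is positive, enter the first half of track $k+1$. If it is negative, enter the second half of track $k$.

Suppose arc $i$ is to exit, with $z_i=2k-1$. If the sign is positive, the second half of track $k$ blocks the motion, and if it is negative, the first half does. Let that half exit.

Each event is admissible, has $\epsilon=0$, and produces the set prescribed by the new counters. The run therefore returns to its initial state. ∎

For (ii), call a run *clean* if all bounds are finite with $l_j<u_j$, and in every state the nonbasic tracks are at bounds while the basic tracks are strictly between them. A clean run has $\epsilon>0$ and a unique exiting track at every step. It remains a clean run under all sufficiently small changes of $b$ and the bounds.

A clean run has a *mirror image*, obtained by replacing each $x_j$ by $l_j+u_j-x_j$, replacing $v$ by $-v$, and reversing the order of the states. The increments $\epsilon p$ are unchanged, while the entering and exiting tracks trade places. The mirror image is thus a clean run for another right-hand side.

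Following the idea of Klee and Minty [9], we shall join a run to its mirror image. The point is that in an eddy this requires no new equations.

**Lemma 2:** *For each eddy there is a constant $\kappa_0$ with the following property. If some problem with $N$ tracks has a clean run of $s$ steps, then some problem with at most $N+\kappa_0$ tracks has a clean run of at least $2s$ steps.*

*Proof.* Call the given tracks *old*. By a small change, make their bounds rational, and make $1,b_1,\dots,b_r$ linearly independent over the countable field generated by the entries of the $a_i$. Then every basic track has an irrational value whenever the nonbasic tracks have rational values. All bounds reached in the two extensions below will be rational, so their states will be clean.

We prolong the run by means of *new* tracks. Until it is needed, a new track rests at 0, which is one of its bounds. It may move to whichever side of 0 we choose. Its other bound is left unspecified for the time being.

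Suppose the current basic arcs form $F$, and let $F,T,F'$ be consecutive nodes of a walk in $\Gamma$, with $T=F+i=F'+i'$. The following *stage* carries us to $F'$.

Enter a new track of $i$ and move along $p(T)$. Whenever a track reaches a bound, let it exit, enter a new track of the same arc, and continue along the same chain. Eventually every moving track is a new one receding from 0. Continue until each of these is farther from 0 than ever before, and farther than

$$C=\rho\sum_{j\ \mathrm{old}}(u_j-l_j),$$

where $\rho$ is the largest absolute ratio of two nonzero entries of a chain. Stop when the moving track of $i'$ has a rational value. Declare that value to be its second bound, and let it exit.

This choice of bound leaves all earlier states clean. A new track that exits at 0 is not used again, and receives a second bound beyond all values it has taken. Each stage requires at most $r$ new tracks.

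Let $F_0$ be the open set at the end of the given run, and fix a tour from $F_0$. Form a run $R_2$ by appending the stages of three such tours. Every arc moves during the first tour, so from then on all old tracks are nonbasic.

Form a run $R_1$ from the given run in the same way, with its own new tracks, but with one addition. During the second tour, put each old track at the bound opposite to the one at which it ends in $R_2$. If a track of arc $i$ must move in direction $\sigma$, choose an edge of $\Gamma$ with label $i$ and sign $\sigma$. When the tour reaches the open end of this edge, let the track enter.

All these insertions together move a basic track by at most $C$. Each basic track was farther than $C$ from 0 after the last stage that moved it, and has as yet no second bound. Hence the old track crosses to its opposite bound and exits, leaving the basis unchanged.

Now compare the final states of $R_1$ and $R_2$. For $i\in F_0$, the basic tracks of $i$ have values $\sigma d_1$ and $\sigma d_2$ with $d_1,d_2>0$. The sign $\sigma$ is the same in both, being that of $p_i$ in the last stage that moved arc $i$. That stage lies in the third tour, so neither track has ever been farther from 0. We may therefore give both the second bound $\sigma(d_1+d_2)$ and regard them as one track. Mirroring takes its value $\sigma d_2$ to $\sigma d_1$.

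The last state of $R_1$ now agrees with the first state of the mirror image of $R_2$ on all old tracks and all basic tracks. Join these two runs. The remaining new tracks of each rest at the appropriate bounds during the other. Choose $b$ to fit the first state. The equations then hold throughout, since every step adds $\epsilon p$ to $x$ and $\epsilon$ to $v$.

The result is a clean run of at least $2s$ steps. If $\Gamma$ has $e$ edges, a tour has $e$ stages, and we may take $\kappa_0=6re$. ∎

A clean run of one step is obtained by letting one track cross between its bounds while the basic tracks have wide bounds. Applying Lemma 2 to it $k$ times proves (ii), and completes the proof of Theorem 1.

## IV. Networks with Profits

We now consider maximizing a profit $wx$ subject to equations with matrix $D$. The columns of the system are $(D_i,w_i)$, with $a_0=(0,1)$. Adding multiples of the equations to the objective is merely a change of coordinates. By the *weight* of a column of $D$ we mean the sum of the absolute values of its entries.

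**Theorem 2:** *Suppose $D$ is an integer matrix whose columns have weight at most 2, and every column of weight 2 has zero profit. Then no minor is an eddy.*

*Proof.* The hypothesis is preserved by deletion. Contracting a column with two nonzero entries merges two rows, after a possible change of sign. Contracting a column with one nonzero entry removes a row and changes profits only on columns meeting that row, and these are left with weight at most 1. Thus the hypothesis passes to minors, and we need only find a one-way arc.

A column of weight 0 lies on no chain or forms a chain by itself, and so is one-way. Suppose there is none. If all columns have weight 2, there are no chains. Otherwise choose a column $i$ of weight 1 with $|w_i|$ largest.

Let $p$ be a chain using $i$. Then $wp=1$, and up to a factor $p$ is the only solution of $Dp=0$ on its support. If the support meets $m$ rows, it therefore has at most $m+1$ columns and connects these rows. At least $m-1$ of its columns must join two rows.

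If the support contains a second column $j$ of weight 1, the other columns form a tree. No row can meet just one column of the support, so this tree is a path with $i$ and $j$ at its ends. Then $|p_i|=|p_j|$ and $w_ip_i+w_jp_j=1$. If there is no such $j$, then $w_ip_i=1$. In both cases $w_ip_i>0$, so $i$ is one-way. ∎

Theorem 2 covers fractional matching in any graph, with arbitrary node and edge capacities, when the profit of an edge is the sum of prices assigned to its ends. The objective can then be transferred to the slack variables of the nodes. These programs never cycle, although they need not be totally unimodular.

It also covers any network in which all arcs of nonzero profit meet one node, since the equation of that node is redundant. This is the maximal flow problem with several terminals, each with its own price. In a large complete network there is almost nothing else.

Write $w_{gh}=-w_{hg}$ for the profit in going from node $g$ to node $h$. Call two objectives *equivalent* if they differ by differences of node prices.

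**Theorem 3:** *In a complete network with at least 24 nodes, no minor is an eddy if and only if the objective is equivalent to one of the following:*

*(a) all arcs of nonzero profit meet one node;*

*(b) the arcs of nonzero profit form a triangle, and when it is oriented to have total profit $s\ge0$, either $s=0$ or at most one side has profit greater than $s$.*

*Proof.* Case (a) has been treated. In case (b) we can orient the triangle and name its profits so that $\alpha\ge0$ and $\beta,\gamma\le s$. (When $s=0$, take $\alpha$ largest in absolute value.) A circuit using the first side forward has profit $\alpha$, $s-\beta$, $s-\gamma$ or $s$, all nonnegative. That side is one-way, and so belongs to no eddy. Deleting or contracting it gives a network of type (a). This proves sufficiency.

For necessity, suppose first that the arcs of nonzero profit form a triangle with $\beta,\gamma>s>0$. Keep the triangle and the six arcs joining it to two further nodes $X,Y$. The triangle has positive profit. Circuits through $X$ using two of its sides forward have the negative profits $s-\beta$ and $s-\gamma$. So all three sides are two-way.

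If $g$ is a corner, the opposite side can be completed to a circuit through either $X,g,Y$ or $Y,g,X$, with the same nonzero profit. So the six other arcs are two-way, and we have an eddy.

Suppose next that there are two node-disjoint triangles of nonzero profit. Choose such a pair with the largest sum of absolute profits, and scale so that the smaller absolute profit is 1. Every triangle on the remaining nodes then has absolute profit at most 1.

Fix two remaining nodes $X,Y$. For each of the other remaining nodes $i$, of which there are at least 16, put $z_i=w_{Xi}+w_{iY}$. These numbers lie in an interval of length 2. Some four of them, say $z_1,\dots,z_4$, thus lie in an interval of length $2/5$. Change the prices at these four nodes so that $w_{Xi}=0$ and $w_{iY}=z_i$.

If the first triangle is $ghk$, the paths $1,g,h,2$ and $1,g,k,h,2$ differ in profit by at least 1. One of them, $P_1$, has profit $\pi$ with $|\pi|\ge1/2$. The second triangle supplies a similar path $P_2$ from 3 to 4. Contract both paths, keep the eight arcs joining $X,Y$ to $1,2,3,4$, and delete the rest.

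Completing $P_1$ by $2,Y,3,X,1$ or by $2,X,3,Y,1$ gives circuits of the minor with profits

$$\pi+z_2-z_3\qquad\text{and}\qquad\pi+z_3-z_1.$$

Both have the sign of $\pi$, and they use the arcs $X3$ and $3Y$ in opposite directions. By symmetry all eight arcs are two-way, and we again have an eddy.

Suppose finally that there are no two such triangles. We show that the arcs of nonzero profit can be made to meet pairwise. They then form a star or a triangle, which finishes the proof.

If every triangle has zero profit, the objective is equivalent to zero. Otherwise let $\Delta$ have nonzero profit, and let $U$ be the set of other nodes. All triangles in $U$ have zero profit, so we may make all profits within $U$ zero.

For $g\in\Delta$, let $H_g$ be the graph on $U$ joining $i$ and $j$ when $w_{gi}\ne w_{gj}$, that is, when the triangle $gij$ has nonzero profit. If $H_g$ has no edges, change the price at $g$ so that all its arcs to $U$ have zero profit. If it has an edge, its edges cover $U$.

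If exactly one $H_g$ has edges, the side of $\Delta$ opposite $g$ must have zero profit, since otherwise we obtain two disjoint triangles of nonzero profit. This is case (a).

If $H_g$ and $H_h$ both have edges, each edge of one meets each edge of the other. Then $H_g$ cannot contain two disjoint edges, because an edge of $H_h$ at a fifth node could not meet both. So both graphs are spanning stars, necessarily with the same center. By changing the prices at the corners, we make all arcs from $\Delta$ to the other nodes of $U$ have zero profit.

In this last case, and also when no $H_g$ has edges, all profit lies on arcs among at most four nodes. Two disjoint arcs of nonzero profit would extend, by two outside nodes, to disjoint triangles of nonzero profit. Hence these arcs meet pairwise. ∎

We add two consequences. First, the criterion can be tested in polynomial time for rational columns and fixed $r$. List the chains. If arcs remain and none is one-way, an eddy has been found. Otherwise take any one-way arc and test its deletion and, where permitted, its contraction. Only $O(n^r)$ systems arise.

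Second, the three-node example gives $3\times N$ transportation polytopes with monotone paths of length $2^{\Omega(N)}$. Turn a track from $g$ to $h$ into a destination receiving $x_j-l_j$ from $g$, $u_j-x_j$ from $h$, and nothing from the third node. The feasible flows then form a face of a transportation polytope. By contrast, the shortest monotone paths to the optimum in such polytopes have polynomial length [14].

Theorem 1 concerns a family of programs with the same columns. It does not decide whether one program with given bounds can cycle, and its bad runs choose their own entering variables. For a system that satisfies the criterion, no precaution against cycling is ever needed. For one that fails it, the two remedies of [1] prevent endless repetition, but neither removes the exponential runs, which have no ties for the exit and survive every sufficiently small perturbation.
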